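\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Intrinsic Policy Iteration:\\ The Exact Convergence Rate for Continuous Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
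\maketitle

\begin{abstract}
Intrinsic policy iteration (Ma, 2023) maximizes reward plus the mutual information between an action and its outcome. Its convergence theorem has no rate, and it assumes that the optimal policy has bounded entropy and that a series built from the iterates converges. We remove both assumptions for outcomes whose law does not depend on the policy, and show that the theorem is false for general outcomes. Our main result is the exact rate for actions in $\R^d$, where optimal policies usually have no density and the best bound we know for multiplicative updates is $O(\log k/k)$. For Lipschitz subanalytic models with finitely many states and outcomes, we prove that $k$ times the value gap converges, and we identify the limit. No uniqueness or nondegeneracy of the optimum is required. At temperature $\eta$ and discount $\gamma$, the limit is at most $\eta d/(1-\gamma)$, which is sharp. It is exactly half of this when the optimal actions are interior and nondegenerate. For models with only finitely many derivatives, the logarithm cannot be removed.
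\end{abstract}

\section{Introduction}
An agent can be rewarded for taking actions that are identifiable from their consequences. Ma \cite{ma} adds such a mutual information term to the discounted return, and optimizes the sum by alternating policy evaluation with a softmax update that uses the posterior over actions. Theorem 4.5 of \cite{ma} states that the action values converge to the optimum if the initial policy is positive, the optimal policy has bounded entropy, and a certain series involving all the iterates converges. The last condition cannot be checked from the model alone. The entropy condition is restrictive in continuous control because mutual information, unlike entropy, does not force the optimal policy to have a density. When it has none, the usual $O(1/k)$ bounds for mirror descent are vacuous. Smoothing the optimum, as Chizat \cite{chizat} does for convex problems over measures, gives $O(\log k/k)$.

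In this paper, we first prove convergence on general spaces without the entropy condition or the series condition (Theorem \ref{thm:converge}). We then remove the logarithm and find the leading constant for continuous actions (Theorem \ref{thm:exact}). For example, when the optimal actions are nondegenerate interior points of $\cA\subset\R^d$,
\[
Q^{\star}(s,a)-Q^{\pi_k}(s,a)=\frac{\gamma\eta d+o(1)}{2(1-\gamma)k}\qquad\text{for all }(s,a).
\]
The theorem also covers boundary optima, flat optima and continua of optimal actions. To our knowledge it is new even with one state, where the iteration is the Blahut--Arimoto algorithm with a continuous input. Finally, we give examples showing that the bound on the constant is attained, that smoothness cannot replace subanalyticity, and that the claim in \cite{ma} for arbitrary future sequences fails.

\section{Preliminaries}
\subsection{Notation}
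We work with a discounted MDP $(\cS,\cA,P,r,\gamma)$, where $\cS,\cA$ are standard Borel spaces, $r$ is bounded and measurable, and $\gamma\in[0,1)$. A policy is a Markov kernel $\pi_s=\pi(\cdot|s)$, and $P^\pi$ is the state transition kernel it induces. We write $\pi\ll\pi'$ if $\pi_s\ll\pi'_s$ for every $s$. Logarithms are natural, $\|\cdot\|$ is the supremum norm, and $\chi^2(q\|q')=\sum_y (q(y)-q'(y))^2/q'(y)$.

\paragraph{Information Seeking RL}
Each action $a_t$ has an outcome $\cF_t$, called its future sequence. For a temperature $\eta>0$, define
\[
V^\pi(s)=\mathbb{E}\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)+\eta\,\cI^\pi(\cF_t,a_t|s_t)\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi=r+\gamma PV^\pi,
\]
where $\cI^\pi(\cF,a|s)$ is the mutual information between outcome and action at state $s$. Put $V^\star=\sup_\pi V^\pi$ and $Q^\star=\sup_\pi Q^\pi$.

\section{Mutual Information}
We call $\cF$ \emph{policy-independent} if its law given $(s,a)$ is a kernel $W_{s,a}=W(\cdot|s,a)$, on a standard Borel space $\cY$, that does not depend on $\pi$. The one-step outcomes $s'$ and $(s',r)$ have this property. Trajectory segments that begin with $(s',r)$ reduce to this case. Indeed, the rest of such a segment is independent of $a$ given $(s,s',r)$, so it changes neither the posterior nor the information.

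Except in Section \ref{sec:dependent}, $\cF$ is policy-independent. Then $\cI^\pi(\cF,a|s)=\cI_s(\pi_s)$, where $\cI_s(p)$ is the mutual information of the channel $W_s$ with input law $p$. This is a nonnegative concave function of $p$. Writing $pW_s$ for the output law, we have the standard identity
\begin{equation}\label{eq:comp}
\int \KL(W_{s,a}\|q)\,p(da)=\cI_s(p)+\KL(pW_s\|q)\qquad\text{for every law $q$ on $\cY$}.
\end{equation}
We suppose throughout that $\sup_{s,p}\cI_s(p)<\infty$. This is equivalent to boundedness of $V^\star$, and it is automatic if $\cA$ or $\cY$ is finite.

\section{Intrinsic Policy Iteration}
The value $V^\pi$ is the fixed point of the monotone $\gamma$-contraction
\[
\cT^\pi V(s)=\int (r+\gamma PV)(s,a)\,\pi_s(da)+\eta\,\cI_s(\pi_s).
\]
The update of \cite{ma} is $\pi_{k+1}(a|s)\propto\exp\big(Q^{\pi_k}(s,a)/\eta+\mathbb{E}_{\cF}\log p^{\pi_k}(a|s,\cF)\big)$, where $p^{\pi_k}$ is the posterior. Abbreviate $V_k=V^{\pi_k}$, $Q_k=Q^{\pi_k}$ and $q_{k,s}=\pi_{k,s}W_s$. By Bayes' rule the update reads
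\begin{equation}\label{eq:update}
\frac{d\pi_{k+1,s}}{d\pi_{k,s}}(a)=\exp\Big(\frac{Q_k(s,a)-U_k(s)}{\eta}+\KL(W_{s,a}\|q_{k,s})\Big),
\end{equation}
where $U_k(s)$ is determined by normalization.

\begin{theorem}\label{thm:converge}
For every $\pi_0$ the iteration \eqref{eq:update} is well defined, and pointwise
\[
V_k\uparrow\sup_{\pi\ll\pi_0}V^\pi,\qquad Q_k\uparrow\sup_{\pi\ll\pi_0}Q^\pi .
\]
Moreover, for every policy $\pi$ and every $k\ge1$,
\begin{equation}\label{eq:oracle}
V^\pi-V_k\le\frac{\eta\sup_s\KL(\pi_s\|\pi_{0,s})+\gamma\|V^\star-V_0\|}{(1-\gamma)k}.
\end{equation}
\end{theorem}

In \cite{ma}, policies are mass functions or densities and $\pi_0$ is positive, so every policy satisfies $\pi\ll\pi_0$. Theorem \ref{thm:converge} therefore gives convergence without the entropy and series conditions, even if no optimal policy exists. To obtain the exact rate we turn to continuous actions.

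\begin{assumption}\label{as:model}
The sets $\cS$ and $\cY$ are finite, and the next state is a function $s'=\sigma(\cF)$ of the outcome. The set $\cA\subset\R^d$ is compact and convex with nonempty interior. The functions $r(s,\cdot)$ and $W(y|s,\cdot)$ are Lipschitz, and each $W(y|s,\cdot)$ is either positive everywhere or identically zero. Each $\pi_{0,s}$ has a continuous positive density.
\end{assumption}

\begin{assumption}\label{as:tame}
The set $\cA$ and the functions $r(s,\cdot)$ and $W(y|s,\cdot)$ are subanalytic.
\end{assumption}

Here \emph{subanalytic} means globally subanalytic, that is, definable in the real field with restricted analytic functions. On a box, this includes functions analytic near the box, piecewise polynomials, and neural networks built from ReLU, tanh and softmax layers. The outcome can be $s'$, or $(s',r)$ with a finitely valued random reward of mean $r(s,a)$.

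Under Assumption \ref{as:model}, an optimal policy exists, possibly without a density. All optimal policies have the same outcome laws $q_s^\star$ and the same transition matrix $P^\star$. The \emph{action gap}
\[
g_s(a)=\frac{V^\star(s)-Q^\star(s,a)}{\eta}-\KL(W_{s,a}\|q_s^\star)
\]
is nonnegative, and every policy satisfies
\begin{equation}\label{eq:gap}
V^\star-V^\pi=\eta(\Id-\gamma P^\pi)^{-1}f^\pi,\qquad f^\pi(s)=\int g_s\,d\pi_s+\KL(\pi_sW_s\|q_s^\star).
\end{equation}
These facts are proved in Appendix \ref{app:gap}. The rate is governed by a static problem at each state. For $t>0$, define the \emph{free energy}
\begin{equation}\label{eq:free}
\Psi_s(t)=\min_p\Big\{t\int g_s\,dp+t\,\chi^2(pW_s\|q^\star_s)+\KL(p\|\pi_{0,s})\Big\},
\end{equation}
and let $\hat p_{t,s}$ be its unique minimizer.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:model}--\ref{as:tame}, the limits
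\[
\lambda(s)=\lim_{t\to\infty}\frac{\Psi_s(t)}{\log t},\qquad \nu(s)=\lim_{t\to\infty}t\,\chi^2(\hat p_{t,s}W_s\|q_s^\star)
\]
exist and satisfy $0\le\nu(s)\le\lambda(s)\le d$. The iterates satisfy
\begin{equation}\label{eq:main}
\lim_{k\to\infty}k\,(V^\star-V_k)=\eta\,(\Id-\gamma P^\star)^{-1}\Big(\lambda-\frac\nu2\Big)=:\Lambda,
\qquad \lim_{k\to\infty}k\,(Q^\star-Q_k)=\gamma P\Lambda .
\end{equation}
In particular, $\Lambda\le\eta d/(1-\gamma)$. Also, $\KL(\pi_{k,s}\|\hat p_{k,s})+\KL(\hat p_{k,s}\|\pi_{k,s})\to0$ for every $s$.
\end{theorem}

The idea of the proof is that $\pi_{k,s}$ stays in an exponential family whose parameter performs a perturbed gradient descent on the log-partition function. We compare this descent with the path of solutions of \eqref{eq:free}. This determines the log-partition function up to $o(1)$, although the function itself can be of order $\log k$. Its increments then give the value gap.

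\section{Consequences and Sharpness}
\subsection{Value of the Constant}
\begin{corollary}\label{cor:constant}
Let Assumptions \ref{as:model}--\ref{as:tame} hold, and fix a state $s$.
\begin{enumerate}
\item[(a)] Suppose that $g_s$ has finitely many zeros, all interior to $\cA$, that $r(s,\cdot)$ and $W(y|s,\cdot)$ are $C^2$ near them, and that $\nabla^2g_s$ is positive definite at each. Then $\lambda(s)=d/2$ and $\nu(s)=0$. If this holds at every state, then $\Lambda\equiv\eta d/(2(1-\gamma))$.
\item[(b)] Suppose that $r(s,\cdot)$ and $W(y|s,\cdot)$ are analytic near $\cA$. Then $\lambda(s)=0$ if and only if some optimal policy has a Lebesgue density at $s$. If none does, then $\Lambda(s)\ge\eta\lambda(s)/2>0$.
\end{enumerate}
\end{corollary}

Both $\lambda\le d$ and $\nu\le\lambda$ can hold with equality, already with one state and uniform $\pi_0$. If $\cA=[0,1]^d$, $W$ does not depend on $a$, and $r(a)=-\eta\sum_ia_i$, then $\Psi(t)=d\log t+o(1)$ and $\nu=0$. Hence $\Lambda=\eta d/(1-\gamma)$. If $\cA=[0,1]$, $W_a=\mathrm{Bernoulli}(\frac12+\frac a4)$ and $r(a)=-\eta\KL(W_a\|W_0)$, then $q^\star=W_0$ and $g\equiv0$. The minimizer $\hat p_t$ is proportional to $e^{-za}$ with $z\sim\sqrt{t/2}$, which gives $\lambda=\nu=1/2$. So the term $\nu/2$ in \eqref{eq:main} cannot be dropped.

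\subsection{Smooth Models}
Assumption \ref{as:model} alone gives $\|V^\star-V_k\|=O(\log k/k)$, by Lemma \ref{lm:rough}. No finite order of smoothness improves this bound.

\begin{proposition}\label{prop:smooth}
For every $n\ge1$ there is a model satisfying Assumption \ref{as:model}, with $r$ and $W$ of class $C^n$, for which $\limsup_k k\|V^\star-V_k\|/\log k>0$.
\end{proposition}

\subsection{Policy-Dependent Futures}\label{sec:dependent}
Theorem 4.5 of \cite{ma} is stated for any future sequence, including subsequences that skip the next state. The law of such an outcome depends on later actions, and the update ignores this dependence.

\begin{proposition}\label{prop:counter}
Let $\cF_t=s_{t+2}$ and $\gamma\in(0,1)$. There is an MDP with seven states and two actions in which one policy $\pi^\star$ is optimal at every state and all three assumptions of \cite[Theorem 4.5]{ma} hold, but $\lim_kQ^{\pi_k}\ne Q^{\pi^\star}$.
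\end{proposition}

\section{Related Work}
\paragraph{Intrinsic Motivation and Channel Capacity}
With one state, \eqref{eq:update} is the algorithm of \cite{arimoto,blahut}, which has a natural gradient interpretation \cite{matz}. \cite{leibfried} combines reward with empowerment through value iteration, using that algorithm as an inner loop with an $O(1/k)$ guarantee for finite action sets. \cite{nakagawa} studies the finer asymptotics for finite alphabets. The iteration analyzed here, and its monotonicity, are due to \cite{ma}.

\paragraph{Policy Mirror Descent}
The bound \eqref{eq:oracle} adapts the telescoping argument of \cite{arimoto} and its counterparts for MDPs \cite{agarwal,lan,xiao}, and we claim no novelty for that technique. \cite{liwei} proves convergence of the policies in finite unregularized MDPs. For continuous actions, guarantees such as \cite[Theorem 6]{lizhang} require a comparator at finite relative entropy from the initial policy.

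\paragraph{Optimization over Measures}
The closest work is \cite{chizat}. Following a strategy from \cite{jacobs}, it compares the iterates with a mollified optimum and obtains $O(\log k/k)$ for multiplicative updates, together with lower bounds on particular instances. Lemma \ref{lm:rough} uses the same device. The same rate was recently proved for the Fisher--Rao flow of a mixture likelihood \cite{gupta}. When the objective is linear, the iterates are explicit Gibbs measures, and $\lambda$ is the classical exponent of a Laplace integral, known in statistics as the learning coefficient \cite{watanabe}. Theorem \ref{thm:exact} treats the nonlinear case, where the Gibbs potential depends on the whole past of the iteration. Comparing an optimization path with a regularization path is an established idea; see \cite{suggala}. The subanalytic tools we use come from \cite{parusinski,lionrolin,clr,cm}.

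\section{Conclusion}
For policy-independent outcomes with bounded information, intrinsic policy iteration converges to the best value allowed by the initial policy. For subanalytic models with continuous actions, its gap is $(\Lambda+o(1))/k$, where $\Lambda$ is determined by a static variational problem. This expansion is asymptotic, and its proof uses finitely many states and outcomes, an outcome that reveals the next state, and exact policy evaluation. We leave open its extension to continuous states, as well as the design of a convergent update for policy-dependent futures.

\appendix

\section{Proof of Theorem \ref{thm:converge}}
When a state $s$ is fixed, we omit it and write $p_k=\pi_{k,s}$, $q_k=q_{k,s}$ and $W_a=W_{s,a}$.

\begin{lemma}\label{lm:basic}
The iteration is well defined, and $V_k\le U_k\le V_{k+1}$. For every policy $\pi$, every state $s$ and all $0\le i<n$,
\begin{equation}\label{eq:basic}
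\sum_{j=i}^{n-1}\Big[\cT^\pi V_j(s)-V_{j+1}(s)+\eta\KL(\pi_sW_s\|q_{j,s})\Big]\le\eta\KL(\pi_s\|\pi_{i,s}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(a)=Q_k(s,a)/\eta+\KL(W_a\|q_k)$. This function is bounded below and $\eta\int\psi\,dp_k=V_k(s)$, so it is finite $p_k$-almost everywhere. Jensen's inequality gives $V_k(s)\le\eta\log\int e^\psi dp_k=U_k(s)$.

For large $N$, put $Z_N=\int_{\{\psi\le N\}}e^\psi dp_k$ and $p^N=Z_N^{-1}\mathbf 1_{\{\psi\le N\}}e^\psi p_k$. By \eqref{eq:comp} and the data processing inequality $\KL(p^NW\|q_k)\le\KL(p^N\|p_k)$,
\[
\log Z_N=\int\psi\,dp^N-\KL(p^N\|p_k)\le\frac1\eta\int Q_k\,dp^N+\cI_s(p^N).
\]
The right side is bounded in $N$, so $U_k(s)<\infty$ and $p_{k+1}$ is well defined. The law $p^N$ is $p_{k+1}$ conditioned on an event of probability $\beta_N\to1$. Concavity and nonnegativity give $\beta_N\cI_s(p^N)\le\cI_s(p_{k+1})$. Letting $N\to\infty$, we obtain $U_k\le\cT^{\pi_{k+1}}V_k$. In particular $V_k\le\cT^{\pi_{k+1}}V_k$, and iterating this monotone operator gives $\cT^{\pi_{k+1}}V_k\le V_{k+1}$.

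For \eqref{eq:basic}, the update gives
\[
\eta\log\frac{dp_n}{dp_i}(a)=\sum_{j=i}^{n-1}\big[Q_j(s,a)-U_j(s)+\eta\KL(W_a\|q_j)\big],
\]
which is bounded below. By the Donsker--Varadhan inequality, its integral against $\pi_s$ is at most $\eta\KL(\pi_s\|p_i)$. Now apply \eqref{eq:comp} and $U_j\le V_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converge}]
Let $K=\sup_s\KL(\pi_s\|\pi_{0,s})$ and $\Delta_j=V^\pi-V_j$. Since $\cT^\pi V_j-V_{j+1}=\Delta_{j+1}-\gamma P^\pi\Delta_j$, inequality \eqref{eq:basic} yields
\[
(\Id-\gamma P^\pi)\sum_{j=1}^k\Delta_j\le\eta K+\gamma P^\pi(V_k-V_0)\le\eta K+\gamma\|V^\star-V_0\|.
\]
Apply the positive operator $(\Id-\gamma P^\pi)^{-1}$ and use $k\Delta_k\le\sum_{j=1}^k\Delta_j$. This proves \eqref{eq:oracle}. Hence $V_\infty=\lim_kV_k$ dominates $V^\pi$ whenever $K<\infty$.

Now let $\pi\ll\pi_0$, with a jointly measurable density $\rho(s,a)$. Define $\pi^{(n)}$ by its density $\min(\rho,n)+1-\int\min(\rho,n)\,d\pi_{0,s}$ with respect to $\pi_{0,s}$. This density is at most $n+1$, so $V^{\pi^{(n)}}\le V_\infty$. For each $s$, $\pi^{(n)}_s\to\pi_s$ in total variation. By induction on time and dominated convergence, the law of each $s_t$ also converges in total variation. Lower semicontinuity of relative entropy gives $\liminf_n\cI_s(\pi_s^{(n)})\ge\cI_s(\pi_s)$. The one-step payoffs are uniformly bounded, so Fatou's lemma gives $V^\pi\le\liminf_nV^{\pi^{(n)}}\le V_\infty$. Consequently $Q^\pi\le r+\gamma PV_\infty=\lim_kQ_k$. Since each $\pi_k\ll\pi_0$, both limits equal the stated suprema.
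\end{proof}

\section{Proof of Equation \eqref{eq:gap}}\label{app:gap}
\begin{proof}
At each state, discard the outcomes with $W(y|s,\cdot)\equiv0$. The remaining probabilities are bounded away from zero. The function $\cI_s(p)=H(pW_s)-\int H(W_{s,a})\,dp$, with $H$ the Shannon entropy, is weakly continuous on the compact set of laws on $\cA$. Hence the maximum in the contraction $V\mapsto\max_\pi\cT^\pi V$ is attained. By monotonicity, its fixed point is $V^\star$, and the optimal policies are those with $\cT^\pi V^\star=V^\star$.

Fix one such policy $\pi^\star$ and put $q_s^\star=\pi_s^\star W_s$. The derivative of $p\mapsto\int Q^\star(s,\cdot)\,dp+\eta\cI_s(p)$ at $\pi_s^\star$, along the segment to the point mass at $a$, is $-\eta g_s(a)$. Thus $g_s\ge0$. By \eqref{eq:comp}, $V^\star-\cT^\pi V^\star=\eta f^\pi$, and therefore
\[
V^\star-V^\pi=\eta f^\pi+\gamma P^\pi(V^\star-V^\pi).
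\]
This is \eqref{eq:gap}. It shows that $\pi$ is optimal exactly when $\int g_s\,d\pi_s=0$ and $\pi_sW_s=q_s^\star$ for all $s$. Finally, $P^\star(s,\cdot)$ is the image of $q_s^\star$ under $\sigma$, so it is the same for all optimal policies.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}
Fix a state $s$. Constants $C$ may change from line to line and depend only on the model and $\pi_0$. On functions of the outcome, use the inner product $\ip uv=\sum_yq^\star(y)u(y)v(y)$ and its norm $|\cdot|$. Put
\[
\phi(a)=\frac{W_a}{q^\star}-1,\qquad m(p)=\int\phi\,dp=\frac{pW}{q^\star}-1 .
\]
Then $|m(p)|^2=\chi^2(pW\|q^\star)$. The entries of $1+m(p)$ lie in a fixed compact subset of $(0,\infty)$. Taylor's theorem and Pinsker's inequality give
\begin{gather}
\KL(q^\star\|pW)=\tfrac12|m(p)|^2+O(|m(p)|^3),\label{eq:taylor}\\
|m(p)-m(p')|^2\le C\,\KL(pW\|p'W).\label{eq:pinsker}
\end{gather}
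Define
\[
L(t,u)=\log\int e^{-tg-\ip u\phi}dp_0,\qquad p_{t,u}=e^{-tg-\ip u\phi-L(t,u)}p_0,\qquad G(t,u)=L(t,u)+\frac{|u|^2}{4t}.
\]
The function $L$ is smooth and jointly convex, with $\nabla_uL(t,u)=-m(p_{t,u})$. So $G(t,\cdot)$ has a unique minimizer $v_t$, and
\begin{equation}\label{eq:strong}
v_t=2t\,m(p_{t,v_t}),\qquad G(t,u)\ge G(t,v_t)+\frac{|u-v_t|^2}{4t}.
\end{equation}
Expanding $\KL(p\|p_{t,v_t})$ shows that the objective in \eqref{eq:free} equals
\[
\KL(p\|p_{t,v_t})+t\Big|m(p)-\frac{v_t}{2t}\Big|^2-G(t,v_t).
\]
Hence
\begin{equation}\label{eq:dual}
\hat p_t=p_{t,v_t},\qquad \Psi(t)=-G(t,v_t),\qquad t|m(\hat p_t)|^2=\frac{|v_t|^2}{4t}.
\end{equation}
By \eqref{eq:free}, $\Psi$ is nonnegative, nondecreasing and concave. Using $\hat p_t$ as a competitor at time $t/c$ gives
\begin{equation}\label{eq:vbound}
\Big(1-\frac1c\Big)\frac{|v_t|^2}{4t}\le\Psi(t)-\Psi(t/c)\qquad(c>1).
\end{equation}
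Write $e_k=V^\star-V_k$. This vector is nonnegative and nonincreasing in $k$.

\begin{lemma}\label{lm:rough}
Under Assumption \ref{as:model}, $\Psi(t)\le d\log t+C$ for $t\ge1$, and $\|e_k\|\le C\log k/k$ for $k\ge2$.
\end{lemma}
\begin{proof}
For $0<\eps\le1$, let $p$ be the law of $(1-\eps)a+\eps b$, where $a\sim\pi_s^\star$ and $b$ is independent and uniform on $\cA$. Its density is at most $\eps^{-d}/\mathrm{vol}(\cA)$, so $\KL(p\|p_0)\le d\log(1/\eps)+C$. The functions $g$ and $\phi$ are Lipschitz and have mean zero under $\pi^\star_s$. Thus $\int g\,dp+|m(p)|\le C\eps$. Taking $\eps=1/t$ gives the first claim. Doing this at every state defines a policy $\pi$ with $\|V^\star-V^\pi\|\le C\eps$, by \eqref{eq:gap} and $\KL\le\chi^2$. Take $\eps=1/k$ in \eqref{eq:oracle}.
\end{proof}

\subsection{Regularity of the Free Energy}
This is the only part of the proof that uses Assumption \ref{as:tame}. We rely on three known results.
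\begin{enumerate}
\item[(F1)] \emph{Integration} (\cite{clr}; \cite[Theorem 1.3]{cm}). If $F(\theta,a)$ is subanalytic and integrable in $a$ for every $\theta$, then $\int F(\theta,a)\,da$ is \emph{constructible}. That is, it is a polynomial in subanalytic functions of $\theta$ and logarithms of positive subanalytic functions of $\theta$.
\item[(F2)] \emph{Preparation} (\cite{parusinski,lionrolin}; \cite[Theorem 2.4]{cm}). If $F(\theta,h)$ is subanalytic on $\R^n\times\R$, there is a finite partition of $\R^n\times\R$ into pieces whose nonempty fibers over $\theta$ are all points or all open intervals. On each piece of the second kind, $F=A(\theta)|h-\zeta(\theta)|^\alpha B(\theta,h)$. Here $\alpha\in\mathbb Q$, the point $\zeta(\theta)$ lies outside the fiber, and $|B|$ lies between two positive constants.
\item[(F3)] \emph{O-minimality} (see \cite{vdd}). Call a set or function \emph{definable} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. Constructible functions are definable, and definability is preserved by composition, differentiation, and finite-valued suprema and infima over definable families. A definable function of one variable is $C^1$ off a finite set and has a limit in $[-\infty,\infty]$ at infinity. The members of a definable family of subsets of $\R$ have a uniformly bounded number of components. A definable family of nonempty sets has a definable selection.
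\end{enumerate}

\begin{lemma}\label{lm:approx}
For every $\eps>0$ there is a definable function $L_\eps$ with $|L(t,u)-L_\eps(t,u)|\le\eps$ for all $(t,u)$.
\end{lemma}
\begin{proof}
By the Weierstrass theorem, the density of $p_0$ is within a factor $e^{\pm\eps/2}$ of a polynomial on $\cA$. Let $\mu$ be the measure on $\cA$ with this polynomial density. For $\theta=(t,u)$, put
\[
N(\theta,h)=\mu\{a:tg(a)+\ip u{\phi(a)}\le h\},\qquad Z(\theta)=\int e^{-tg-\ip u\phi}d\mu=\int_\R e^{-h}N(\theta,h)\,dh .
\]
It suffices to approximate $\log Z$ within $\eps/2$. The logarithm is subanalytic on compact subintervals of $(0,\infty)$, so $g$ and $\phi$ are subanalytic. By (F1), $N$ is constructible. Since $N$ is nondecreasing in $h$,
\begin{equation}\label{eq:NZ}
e^{-h}N(\theta,h)\le Z(\theta).
\end{equation}

\emph{Step 1: $N$ cannot grow exponentially on long intervals.}
Call $F(\theta,h)$ \emph{moderate} if there is an $M$ with the following property. For every $\theta$, each bounded interval $J$ has a subinterval of length at least $|J|/M$ on which $\sup|F(\theta,\cdot)|\le M\inf|F(\theta,\cdot)|$.

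Every subanalytic function is moderate. Indeed, one of the fibers in (F2) meets $J$ in an interval whose length is at least a fixed fraction of $|J|$. On the half of that interval farther from $\zeta(\theta)$, the quantity $|h-\zeta(\theta)|$ varies by a factor of at most $2$.

Let $F_1,\dots,F_l$ be the positive subanalytic functions whose logarithms occur in $N$. Applying the property to each in turn gives a constant $M'$ and a subinterval $J'\subset J$, of length at least $|J|/M'$, on which each $F_i(\theta,\cdot)$ varies by a factor of at most $M'$. Let $\ell$ be the subanalytic function equal to $\log$ on $[1/M',M']$ and to $0$ elsewhere. Choose $h_0\in J'$, and set $b_i=1/F_i(\theta,h_0)$ and $c_i=\log F_i(\theta,h_0)$. On $J'$ we have $\log F_i=c_i+\ell(b_iF_i)$. Hence $N(\theta,h)=\tilde N(\theta,b,c,h)$ on $J'$, where $\tilde N$ is a single subanalytic function that treats $b$ and $c$ as additional parameters. Since $\tilde N$ is moderate, so is $N$. Let $M$ be its constant.

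If $N>0$ and $\partial_hN\ge N/2$ on a bounded interval $J$, it follows that $e^{|J|/(2M)}\le M$. So every interval with this property has length at most $R_0=2M\log M$.

\emph{Step 2: $Z$ comes from boundedly many intervals of bounded length.}
By (F3), there is an $M_1$ such that, for every $\theta$, the set $\{h:N(\theta,h)>0\}$ is, up to finitely many points, a union of at most $M_1$ open intervals of the following kind. On each, $N$ is $C^1$, and either $\partial_hN\ge N/2$ throughout or $\partial_hN<N/2$ throughout. Each has a finite left endpoint $b$, because $N$ vanishes for very negative $h$. Intervals of the first type have length at most $R_0$. On those of the second type, \eqref{eq:NZ} gives $e^{-h}N(\theta,h)\le Z(\theta)e^{-(h-b)/2}$. Thus, for $R\ge R_0$, the complement of the blocks $[b,b+R]$ contributes at most $2M_1e^{-R/2}Z(\theta)$ to $Z(\theta)$.

\emph{Step 3: Riemann sums.}
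With the convention $e^{-h_{n+1}}=0$, the function
\[
Z_n(\theta)=\sup_{h_1\le\dots\le h_n}\sum_{i=1}^n(e^{-h_i}-e^{-h_{i+1}})N(\theta,h_i)
\]
is definable. Each sum integrates $e^{-h}$ against a step function below $N$, so $Z_n\le Z$. Divide each block into $j$ equal parts, and use all the grid points as the $h_i$, repeating points if necessary so that $n=M_1(j+1)$. By monotonicity of $N$ and \eqref{eq:NZ}, the error on a block is at most $(R/j)e^{-b}N(\theta,b+R)\le(R/j)e^RZ(\theta)$. Therefore, for every $\theta$,
\[
Z_n(\theta)\ge\big(1-2M_1e^{-R/2}-M_1Re^R/j\big)Z(\theta).
\]
Choose $R$ large, then $j$ large, and take $L_\eps=\log Z_n$.
\end{proof}

\begin{lemma}\label{lm:regular}
There are $\lambda\in[0,d]$ and a vector $w$ such that, as $t\to\infty$,
\[
\frac{\Psi(t)}{\log t}\to\lambda,\qquad\Psi(ct)-\Psi(t)\to\lambda\log c\quad(c>1),\qquad\frac{v_t}{\sqrt t}\to w .
\]
Moreover, $\nu=|w|^2/4\le\lambda$.
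\end{lemma}
\begin{proof}
Let $G_\eps=L_\eps+|u|^2/(4t)$ and $\Psi_\eps(t)=-\inf_uG_\eps(t,u)$. Then $\Psi_\eps$ is definable and $|\Psi_\eps-\Psi|\le\eps$. By (F3), $t\Psi_\eps'(t)$ has a limit in $[-\infty,\infty]$. Integration shows that this limit is also the limit of $\Psi_\eps(t)/\log t$, and hence of $\Psi(t)/\log t$. So it is a number $\lambda$ independent of $\eps$, and $\lambda\in[0,d]$ by Lemma \ref{lm:rough}. Integrating from $t$ to $ct$ gives $\Psi_\eps(ct)-\Psi_\eps(t)\to\lambda\log c$. Letting $\eps\to0$ proves the second limit.

By \eqref{eq:vbound} with $c=2$, $v_t/\sqrt t$ is bounded for $t\ge1$. Select a definable $v_t^\eps$ with $G_\eps(t,v^\eps_t)\le\inf_uG_\eps(t,u)+\eps$. Then $G(t,v_t^\eps)\le G(t,v_t)+3\eps$, so \eqref{eq:strong} gives $|v_t^\eps-v_t|\le\sqrt{12\eps t}$. The function $v_t^\eps/\sqrt t$ is bounded and definable, so it converges. As $\eps$ is arbitrary, $v_t/\sqrt t$ satisfies the Cauchy criterion and has a limit $w$. By \eqref{eq:dual}, $\nu=|w|^2/4$. Finally, \eqref{eq:vbound} gives $(1-1/c)\nu\le\lambda\log c$, and we let $c\downarrow1$.
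\end{proof}

\subsection{Analysis of the Iterates}
\begin{proof}[Proof of Theorem \ref{thm:exact}]
Lemma \ref{lm:regular} gives the claims about $\lambda$ and $\nu$. It also gives
\begin{equation}\label{eq:doubling}
\Psi(2t)-\Psi(t)\le C,\qquad|v_t|\le C\sqrt t\qquad(t\ge1).
\end{equation}
Write $m_k=m(p_k)$ and $f_k=f^{\pi_k}$. By \eqref{eq:pinsker} and \eqref{eq:gap},
\begin{equation}\label{eq:mk}
|m_k|^2\le Cf_k(s)\le C\|e_k\|.
\end{equation}

\emph{Step 1: the iterates as an exponential family.}
Define a function of the outcome by
\begin{equation}\label{eq:xi}
\xi_k=\log(1+m_k)+\frac\gamma\eta\,e_k\circ\sigma=m_k+O\Big(\frac{\log k}k\Big).
\end{equation}
The estimate follows from \eqref{eq:mk} and Lemma \ref{lm:rough}. We have
\begin{align*}
Q_k(s,a)&=Q^\star(s,a)-\gamma\sum_yW_a(y)e_k(\sigma(y)),\\
\KL(W_a\|q_k)&=\KL(W_a\|q^\star)-\sum_yW_a(y)\log(1+m_k(y)).
\end{align*}
Since $\sum_yW_a(y)\xi_k(y)=\ip{\xi_k}{\phi(a)}+\ip{\xi_k}1$, the update \eqref{eq:update} becomes
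\[
\log\frac{dp_{k+1}}{dp_k}=-g-\ip{\xi_k}\phi+\frac{V^\star(s)-U_k(s)}\eta-\ip{\xi_k}1 .
\]
Thus $p_k=p_{k,u_k}$ with $u_k=\sum_{j<k}\xi_j$. Comparing normalizing constants,
\[
L(k,u_k)-L(k+1,u_{k+1})=\frac{V^\star(s)-U_k(s)}\eta+\KL(q^\star\|q_k)-\frac\gamma\eta P^\star e_k(s).
\]
Substitute $V^\star-U_k=\eta f_k+\gamma P^{\pi_k}e_k-(U_k-V_k)$ and \eqref{eq:taylor}. This gives
\begin{equation}\label{eq:energy}
L(k,u_k)-L(k+1,u_{k+1})=f_k(s)+\tfrac12|m_k|^2+\rho_k,\qquad\sum_k|\rho_k|<\infty .
\end{equation}
To see the summability, note that $\rho_k$ has three parts. The Taylor remainder is $O(|m_k|^3)$, and $(P^{\pi_k}-P^\star)e_k(s)=O(|m_k|\,\|e_k\|)$. Both are $O((\log k/k)^{3/2})$. The third part is summable because $0\le U_k-V_k\le V_{k+1}-V_k$.

\emph{Step 2: removing the logarithm.}
For $t\ge1$, let $\bar v_t$ be the piecewise affine function that equals $v_t$ at $t=1,2,4,\dots$. By \eqref{eq:doubling}, $|\bar v_j|\le C\sqrt j$ and $|\bar v_{j+1}-\bar v_j|\le C/\sqrt j$. We have $L(t,v_t)\le-\Psi(t)$ by \eqref{eq:dual}. For $2^n\le j\le2^{n+1}$, joint convexity of $L$ therefore gives
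\[
L(j,\bar v_j)\le\max\{-\Psi(2^n),-\Psi(2^{n+1})\}\le-\Psi(j)+C .
\]
Put $z_j=u_j-\bar v_j$ and $E_j=G(j,u_j)+\Psi(j)\ge0$. Since $\nabla_uL(j,u_j)=-m_j$, convexity in $u$ gives
\[
\ip{z_j}{m_j}\le L(j,\bar v_j)-L(j,u_j)\le C-E_j+\frac{|u_j|^2}{4j}.
\]
By \eqref{eq:xi}, $z_{j+1}=z_j+m_j+O(j^{-1/2})$, and $m_j$ is bounded. Hence
\begin{align}
|z_{j+1}|^2+2E_j&\le|z_j|^2+\frac{|z_j+\bar v_j|^2}{2j}+C\frac{|z_j|}{\sqrt j}+C\notag\\
&\le\Big(1+\frac3{4j}\Big)|z_j|^2+C_1,\label{eq:recursion}
\end{align}
where the last step uses $|\bar v_j|\le C\sqrt j$ and $C|z_j|/\sqrt j\le|z_j|^2/(4j)+C^2$.

Let $C_2=\max(4C_1,|z_1|^2)$. Induction in \eqref{eq:recursion} gives $|z_j|^2\le C_2j$, and so $|u_j|\le C\sqrt j$. Summing \eqref{eq:recursion} then gives $\sum_{j=1}^nE_j\le C_2n$. For each $k\ge8$ there is thus an integer $i\in[k/4,k/2]$ with $E_i\le C$. For this $i$,
\[
L(i,u_i)\le C-\Psi(i),\qquad L(k,u_k)\ge-\Psi(k)-\frac{|u_k|^2}{4k}\ge-\Psi(k)-C .
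\]
Summing \eqref{eq:energy} from $i$ to $k-1$ and using \eqref{eq:doubling}, we obtain
\[
\sum_{k/2\le j<k}f_j(s)\le\Psi(k)-\Psi(k/4)+C\le C .
\]
This holds at each of the finitely many states. By \eqref{eq:gap}, $\sum_{k/2\le j<k}\|e_j\|\le C$. Monotonicity of $e_j$ and \eqref{eq:mk} now give
\begin{equation}\label{eq:nolog}
\|e_k\|\le C/k,\qquad|m_k|\le C/\sqrt k .
\end{equation}

\emph{Step 3: the iterates track $\hat p_k$.}
Let $b_j=m_j-v_j/(2j)=-\nabla_uG(j,u_j)$, so that $|b_j|\le C/\sqrt j$. Both $p_j$ and $\hat p_j$ belong to the family $p_{j,u}$, and $m(\hat p_j)=v_j/(2j)$. Therefore
\begin{equation}\label{eq:sym}
-\ip{u_j-v_j}{b_j}=\KL(p_j\|\hat p_j)+\KL(\hat p_j\|p_j)\ge0 .
\end{equation}
Put $\tilde z_j=u_j-w\sqrt j=O(\sqrt j)$. By Lemma \ref{lm:regular} and \eqref{eq:xi},
\[
\tilde z_j=u_j-v_j+o(\sqrt j),\qquad\tilde z_{j+1}-\tilde z_j=b_j+o(j^{-1/2}).
\]
It follows that $|\tilde z_{j+1}|^2-|\tilde z_j|^2=2\ip{u_j-v_j}{b_j}+o(1)\le o(1)$. Summing gives $|\tilde z_j|^2=o(j)$, that is,
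\begin{equation}\label{eq:u}
u_j=w\sqrt j+o(\sqrt j).
\end{equation}
So the left side of \eqref{eq:sym} tends to zero, which proves the last claim of the theorem. By convexity of $G(j,\cdot)$, the same quantity bounds $E_j$, so $E_j\to0$. Hence $L(j,u_j)=-\Psi(j)-\nu+o(1)$.

Fix $c>1$. Concavity and Lemma \ref{lm:rough} give $\Psi(t+1)-\Psi(t)\to0$, so rounding $ck$ has no effect on the limits below. By \eqref{eq:energy} and Lemma \ref{lm:regular},
\begin{equation}\label{eq:block}
\sum_{k\le j<ck}\big(f_j(s)+\tfrac12|m_j|^2\big)\to\lambda\log c .
\end{equation}

\emph{Step 4: the contribution of $|m_j|^2$.}
Equation \eqref{eq:u} controls only averages of $m_j$, so we must exclude oscillation. Fix $\tau\in(0,1)$, let $k$ be large, and put $n=\lfloor\tau k\rfloor$ and $\bar m_i=\frac1n\sum_{j=i}^{i+n-1}m_j$. Apply \eqref{eq:basic} from $i$ to $i+n$ with $\pi=\pi_i$, so that its right side is zero. In this range, $\cT^{\pi_i}V_j\ge\cT^{\pi_i}V_i=V_i$ and $V_{j+1}\le V_{i+n}$. Thus
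\[
\frac\eta n\sum_{j=i}^{i+n-1}\KL(q_i\|q_j)\le e_i(s)-e_{i+n}(s).
\]
By \eqref{eq:pinsker} and Jensen's inequality, $|m_i-\bar m_i|^2\le C(e_i(s)-e_{i+n}(s))$. Telescoping and \eqref{eq:nolog} give
\[
\sum_{i\ge k}|m_i-\bar m_i|^2\le Cn\,e_k(s)\le C\tau,
\]
with $C$ independent of $\tau$. On the other hand, \eqref{eq:xi} and \eqref{eq:u} give, uniformly for $k\le i<ck$,
\[
\bar m_i=\frac{u_{i+n}-u_i}n+O\Big(\frac{\log k}k\Big)=\frac w{\sqrt{i+n}+\sqrt i}+o(k^{-1/2}).
\]
The main term is within $C\tau/\sqrt k$ of $w/(2\sqrt i)$. Therefore
\[
\limsup_{k\to\infty}\sum_{k\le i<ck}\Big|m_i-\frac w{2\sqrt i}\Big|^2\le C(\tau+c\tau^2).
\]
Letting $\tau\to0$ shows that this upper limit is zero. By the triangle inequality in $\ell^2$, $\sum_{k\le i<ck}|m_i|^2\to\nu\log c$. With \eqref{eq:block}, we obtain
\[
\sum_{k\le j<ck}f_j(s)\to\Big(\lambda(s)-\frac{\nu(s)}2\Big)\log c .
\]

\emph{Step 5: the last iterate.}
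By \eqref{eq:nolog}, applied at all states, $P^{\pi_j}-P^\star=O(j^{-1/2})$ and $f_j=O(1/j)$. So \eqref{eq:gap} gives $e_j=\eta(\Id-\gamma P^\star)^{-1}f_j+O(j^{-3/2})$, and hence $\sum_{k\le j<ck}e_j\to\Lambda\log c$. Compare $e_k$ with the blocks starting at $k$ and at $\lfloor k/c\rfloor$. Since $e_j$ is nonincreasing, we get, coordinatewise,
\[
\frac{\log c}{c-1}\,\Lambda\le\liminf_kke_k\le\limsup_kke_k\le\frac{\log c}{1-1/c}\,\Lambda .
\]
Let $c\downarrow1$. The limit for action values follows from $Q^\star-Q_k=\gamma Pe_k$.
\end{proof}

\section{Proof of Corollary \ref{cor:constant}}
\begin{proof}
(a) Partition $\cA$ into Borel sets $B_1,\dots,B_n$, with the zero $a_i$ in the interior of $B_i$. Let $Z_i(t)=\int_{B_i}e^{-tg}dp_0$ and $\mu_{i,t}=Z_i(t)^{-1}\mathbf 1_{B_i}e^{-tg}p_0$. By Laplace's method, $Z_i(t)\sim c_it^{-d/2}$ with $c_i>0$. Moreover, under $\mu_{i,t}$ the vector $\sqrt t(a-a_i)$ converges, with its first two moments, to a centered Gaussian. Hence $m(\mu_{i,t})=\phi(a_i)+o(t^{-1/2})$. For any law $p$ with $p(B_i)=\beta_i$, the Gibbs inequality on each $B_i$ gives
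\[
t\int g\,dp+\KL(p\|p_0)\ge\sum_i\beta_i\log\frac{\beta_i}{Z_i(t)},
\]
with equality for $p=\sum_i\beta_i\mu_{i,t}$.

Take a sequence $t\to\infty$ along which each $\hat p_t(B_i)$ converges to some $\beta_i$. By Lemma \ref{lm:rough}, $\int g\,d\hat p_t\to0$ and $m(\hat p_t)\to0$. So $\hat p_t$ concentrates at the zeros of $g$, and $\sum_i\beta_i\phi(a_i)=0$. The competitor $\sum_i\beta_i\mu_{i,t}$ therefore has $t|m|^2\to0$. With $K=\sum_i\beta_i\log(\beta_i/c_i)$, we obtain along the sequence
\[
\tfrac d2\log t+K+t|m(\hat p_t)|^2+o(1)\le\Psi(t)\le\tfrac d2\log t+K+o(1).
\]
Thus $\lambda=d/2$ and $\nu=0$.

(b) Let $\psi\ge0$ on $\cA$ be analytic near $\cA$ and not identically zero on $\cA$. Its zero set is null, so the constructible function $t\mapsto\mathrm{vol}\{a\in\cA:\psi(a)\le t^{-1/2}\}$ tends to zero. A constructible function that tends to zero is $O(t^{-\alpha})$ for some $\alpha>0$ \cite[Proposition 1.5]{cm}. Splitting the integral at $\psi=t^{-1/2}$ gives $\int e^{-t\psi}dp_0=O(t^{-\alpha})$.

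If $g\not\equiv0$, take $\psi=g$. Then $\Psi(t)\ge-G(t,0)\ge\alpha\log t-C$. If some $\psi=\ip u\phi$ is nonnegative and not identically zero, then $\Psi(t)\ge-G(t,\sqrt t\,u)\ge\frac\alpha2\log t-C$. In both cases $\lambda>0$. Also, every optimal action law has $\int\psi\,dp=0$, so it has no density.

In the remaining case, $g\equiv0$, and $\ip u\phi$ is negative somewhere for every nonzero $u$ in the span of $\phi(\cA)$. The convex function $L(0,\cdot)$ then tends to $+\infty$ along every ray of that span, so it has a minimizer $u_0$ there. The vector $m(p_{0,u_0})$ lies in the span and is orthogonal to it, hence is zero. So $p_{0,u_0}$ is an optimal action law with a bounded density. It follows that $\Psi(t)\le\KL(p_{0,u_0}\|p_0)<\infty$ and $\lambda=0$.

Finally, $\Lambda(s)\ge\eta(\lambda(s)-\nu(s)/2)\ge\eta\lambda(s)/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:smooth}}
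\begin{proof}
Take one state, one outcome, $\cA=[0,1]$ and uniform $\pi_0$. Let $\omega$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $b_j=4^{-2^j}$, $\eps_j=b_j^{n+1}$, and
\[
g(a)=\sum_{j\ge1}\eps_j\,\omega(a/b_j),\qquad r=-\eta g .
\]
Since $\sum_j\eps_jb_j^{-n}<\infty$, the function $g$ is $C^n$. Also $g\ge0=g(0)$. Here $\pi_k\propto e^{-kg}$ and $V^\star-V_k=\frac\eta{1-\gamma}\int g\,d\pi_k$.

We have $g\ge\eps_j$ on $[b_j,1]$. On $[0,\sqrt{b_j}/2]$ all terms with index below $j$ vanish, so $g\le2\eps_j$ there. For $k_j=\lfloor\log(1/b_j)/(8\eps_j)\rfloor$, it follows that $\int_0^1e^{-k_jg}\,da\ge b_j^{3/4}/2$. Hence $\pi_{k_j}([0,b_j])\le2b_j^{1/4}\to0$, and $\int g\,d\pi_{k_j}\ge\eps_j/2$ for large $j$. The claim follows because $k_j\eps_j/\log k_j\to1/(8(n+1))$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}
\begin{proof}
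Let $\eta=1$ and $\cA=\{1,2\}$, and let $\pi_0$ be uniform. The states are $o,x,y_1,y_2,z_+,z_-,\bot$, with the following transitions.
\begin{itemize}
\item State $o$ leads to $x$, and action $a$ at $x$ leads to $y_a$.
\item States $y_1$ and $y_2$ lead to $(z_+,z_-)$ with probabilities $(0.5,0.5)$, except that action $2$ at $y_2$ has probabilities $(0.9,0.1)$.
\item States $z_+$, $z_-$ and $\bot$ lead to $\bot$.
\end{itemize}
The only nonzero reward is $r(x,1)=0.2$. Under any policy, at every state other than $x$ the outcome $s_{t+2}$ is independent of the action and $Q^\pi$ is constant in the action. Also $Q^\pi(x,\cdot)=r(x,\cdot)$, $V^\pi(o)=Q^\pi(o,\cdot)=\gamma V^\pi(x)$, and the remaining five states have value zero.

\emph{The iterates.}
They remain uniform away from $x$. At $x$, the channel therefore has rows $W_1=(0.5,0.5)$ and $W_2=(0.7,0.3)$ at every iteration. By convexity of $\KL$, each step changes the log-odds of action $2$ by
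\[
-0.2+\KL(W_2\|q_k)-\KL(W_1\|q_k)\le-0.2+\KL(W_2\|W_1)<-0.1 .
\]
So $\pi_k(2|x)\to0$ geometrically, and $V_k(x)\to0.2$.

\emph{The optimum.}
The information at $x$ is a nonnegative convex function of $\pi(2|y_2)$ that vanishes at $0$, so it is largest at $\pi(2|y_2)=1$. The rows are then $W_1$ and $W_2^\star=(0.9,0.1)$. Choosing $\pi(2|x)$ optimally for these rows gives a policy $\pi^\star$ that is optimal at every state. As a function of $\pi(2|x)$, the value at $x$ equals $0.2$ at $0$ and equals $0$ at $1$. Its derivative at $0$ is $\KL(W_2^\star\|W_1)-0.2>0.1$. Hence $0<\pi^\star(2|x)<1$ and $V^\star(x)>0.2$. In particular,
\[
\lim_kQ_k(o,\cdot)=0.2\,\gamma<Q^{\pi^\star}(o,\cdot).
\]

\emph{The assumptions of \cite{ma}.}
The entropy of $\pi^\star$ is at most $\log2$, and $\pi_0$ is positive. The third assumption asks for convergence, for each $(s,a)$, of
\[
\sum_{k\ge0}\mathbb E_{s'}\big(\mathbb E^{\pi^\star}_{a',\cF'|s'}-\mathbb E^{\pi_{k+1}}_{a',\cF'|s'}\big)\Big[\log\frac{p^{\pi^\star}(a'|\cF',s')}{\pi^\star(a'|s')}+Q_k(s',a')\Big].
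\]
As in the proof given in \cite{ma}, the ratio is $p^{\pi^\star}(\cF'|s',a')/p^{\pi^\star}(\cF'|s')$, which also defines it when $\pi^\star(a'|s')=0$. For $s'\ne x$ the bracket is constant, so its contribution is zero. For $s'=x$ the bracket is bounded, and its expectation under $\pi^\star$ is $V^\star(x)$. Given $a'=1$, its expectation under any policy is $0.2+\KL(W_1\|q_x^\star)$. This also equals $V^\star(x)$, by the first-order condition at the interior optimum. The $k$th term is therefore $O(\pi_{k+1}(2|x))$, and the series converges absolutely.
\end{proof}

\end{document}
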